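# Finite-sample validity of a functional confidence interval for a common mean of symmetric random variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional asymptotic confidence intervals for a common mean take their critical values from a Wiener process. We ask whether these values are safe before the limit is taken. For independent symmetric random variables and the supremum functional, they are safe at high levels. The self-normalized partial sums process reaches a level $x\ge 3.475$ with at most the probability $2(1-\Phi(x))$ that a Wiener process does. This holds for every sample size, without moment or negligibility conditions. At an arbitrary level, we show that the excess over the Wiener probability is at most of the order of the self-normalized fourth moment, and we find the best leading coefficient, $x(7-x^2)\varphi(x)/6$. Thus $\sqrt7$ is the critical level for samples with negligible summands. Both conclusions fail at every level for the fixed-time and integral functionals.

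## Contents

1. Introduction and main results
   - 1.1. Review of Gaussian approximations and bounds for self-normalized partial sums
   - 1.2. Main results: the Wiener limit as a finite-sample bound
2. Proofs

References

## 1. Introduction and main results

The behaviour of Student's interval for non-normal data is an old concern of statistics. Efron (1969) observed that symmetry alone reduces it to a question about weighted sums of random signs. Such sums have smaller even moments than a normal random variable (r.v.) of the same variance, which suggests that normal critical values should be conservative. However, the atoms of the binomial law push its tail above the normal tail at arbitrarily high levels.

Martsynyuk (2009) proposed three functional asymptotic confidence intervals (FACI's) for a common mean. They are based on the supremum, the value at a fixed time, and the integral of the Student process. That paper closes its examples by calling for a comparison of the three.

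Here we compare the three functionals by asking whether the Wiener limit is also a *bound*, valid for all sample sizes and all symmetric populations. For the supremum, and for neither of the other two, it is such a bound at all sufficiently high levels. The reason is that the reflection principle gives an atom at the critical level only half weight, which cancels the main lattice effect.

### *1.1. Review of Gaussian approximations and bounds for self-normalized partial sums*

*Case of asymptotic results*

Let $Z_1,Z_2,\dots$ be independent r.v.'s, each symmetric about $\mu$. Except when discussing intervals, we take $\mu=0$. For $0\le t\le1$, put

$$\widehat V_n^t:=\frac{\sum_{i=1}^{\widehat K_n(t)}Z_i}{(\sum_{i=1}^nZ_i^2)^{1/2}},\qquad \widehat K_n(t):=\max\Big\{0\le k\le n:\sum_{i=1}^kZ_i^2\le t\sum_{i=1}^nZ_i^2\Big\},\tag{1}$$

with $0/0:=0$. Let $W$ be a standard Wiener process, and let $\varphi$ and $\overline\Phi$ be the standard normal density and tail function. Csörgő, Szyszkowicz and Wang (2003) proved that the weak convergence of $\widehat V_n^t$ to $W(t)$ is governed by the negligibility condition

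$$\max_{1\le i\le n}Z_i^2\Big/\sum_{i=1}^nZ_i^2\xrightarrow{P}0.\tag{2}$$

Martsynyuk (2009) obtained a Studentized, data-based version of this theorem. The FACI associated there with the supremum functional is

$$\mathcal I_n(a):=\bigcap_{k=1}^n\left[\frac{\sum_{i=1}^kZ_i-a\widehat s_n}{k},\ \frac{\sum_{i=1}^kZ_i+a\widehat s_n}{k}\right],\qquad \widehat s_n^{\,2}:=\frac n{n-1}\sum_{i=1}^n(Z_i-\overline Z)^2,\tag{3}$$

where $\overline Z$ is the sample mean and $P(\sup_t|W(t)|>a)=\alpha$. Martsynyuk and Tuzov (2016) explored the coverage and length of such intervals for i.i.d. samples.

The coverage of (3) is controlled by

$$M_n:=\sup_{0\le t\le1}\widehat V_n^t=\max_{0\le k\le n}\frac{\sum_{i=1}^kZ_i}{(\sum_{i=1}^nZ_i^2)^{1/2}},$$

whose limiting tail is $P(\sup_tW(t)\ge x)=2\overline\Phi(x)$. Liu, Shao and Wang (2013) proved that $P(M_n\ge x)\sim2\overline\Phi(x)$ in a moderate deviation range, assuming moments instead of symmetry. For i.i.d. samples, Liu, Shao, Shi and Xu (2026) found the sharp order of the relative error, which is $(1+x)^3n^{-1/2}$ under a third moment. These error bounds do not give the sign of the error. For a fixed non-lattice step distribution, it is known that the overshoot contributes a conservative term of order $n^{-1/2}$ to first passage probabilities (cf. Siegmund (1979)).

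*Case of finite-sample inequalities*

For the terminal value, Pinelis (1994) proved that $P(\widehat V_n^1\ge x)\le c\,\overline\Phi(x)$ with $c=2e^3/9=4.46\ldots$. Bentkus and Dzindzalieta (2015) found the best constant, $c=3.178\ldots$. Pinelis (2012) showed that $c$ may also be replaced by $1+14.11/x$.

For the maximum, Fan, Grama and Liu (2015) give $P(M_n\ge x)\le e^{-x^2/2}$, and Fan (2016) refines this for fixed $n$. Doob's inequality extends the bound with $c=2e^3/9$ to $M_n$. Lévy's inequality extends the other two at the cost of a factor $2$. None of these yields the limiting value $2\overline\Phi(x)$ as a bound for all $n$.

### *1.2. Main results: the Wiener limit as a finite-sample bound*

*Case of the supremum functional*

Put $x_0:=13/\sqrt{14}=3.4743\ldots$.

**Theorem 1.** *Let $n\ge1$, and let $Z_1,\dots,Z_n$ be independent r.v.'s that are symmetric about zero. Then, for all $x\ge x_0$,*

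$$P\Big(\sup_{0\le t\le1}\widehat V_n^t\ge x\Big)\le P\Big(\sup_{0\le t\le1}W(t)\ge x\Big)=2\overline\Phi(x).\tag{4}$$

By Donsker's theorem, the right side of (4) is therefore the exact supremum of the left side over all $n$ and all symmetric laws. Condition (2) is not assumed.

The constant $2$ is out of reach of arguments that also apply to weights depending on the past. Indeed, for $x>1$, the martingale $\overline\Phi((x-W(t))/\sqrt{1-t})$ hits $\overline\Phi(1)$ with probability $\overline\Phi(x)/\overline\Phi(1)$. Spending all the remaining variance on one random sign at that moment reaches $x$ with total probability $\overline\Phi(x)/(2\overline\Phi(1))>3\overline\Phi(x)$. For this adapted problem, see Nazarov, Vasyunin and Volberg (2022).

The next theorem covers all levels. Put

$$L_n:=\frac{\sum_{i=1}^nZ_i^4}{(\sum_{i=1}^nZ_i^2)^2},\qquad \psi(x):=\frac{x(7-x^2)}6\,\varphi(x).$$

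**Theorem 2.** *Let $Z_1,Z_2,\dots$ be independent r.v.'s that are symmetric about zero.*

(a) *There is an absolute constant $C$ such that, for all $n\ge1$ and $x>0$,*

$$P(M_n\ge x)\le2\overline\Phi(x)+\psi(x)\,EL_n+C\,EL_n^{3/2}.\tag{5}$$

(b) *If $P(Z_i=\pm1)=1/2$, so that $L_n=1/n$, then for every $x>0$,*

$$\limsup_{n\to\infty}\,n\big(P(M_n\ge x)-2\overline\Phi(x)\big)=\psi(x).$$

*In particular, for each $0<x<\sqrt7$, inequality (4) fails for infinitely many $n$.*

(c) *For every $x_1>\sqrt7$ there is a $\delta>0$, depending only on $x_1$, such that on the event $\{\max_{i\le n}Z_i^2\le\delta\sum_{i\le n}Z_i^2\}$,*

$$P\big(M_n\ge x\,\big|\,|Z_1|,\dots,|Z_n|\big)\le2\overline\Phi(x)\quad\text{for all }x\ge x_1.$$

(d) *If the $Z_i$ are identically distributed with $EZ_1^4<\infty$, and $x_1>\sqrt7$, then for all sufficiently large $n$, inequality (4) holds for all $x\ge x_1$.*

Thus, for i.i.d. symmetric r.v.'s with a fourth moment, an error of order $n^{-1/2}$ can occur only in the conservative direction. The error in the other direction is $O(n^{-1})$, with no non-lattice assumption.

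Let $x_*$ be the least level above which (4) holds for all $n$ and all symmetric laws. The two theorems give

$$\sqrt7\le x_*\le13/\sqrt{14}.$$

We conjecture that $x_*=\sqrt7$, but have not proved it. By (c), a counterexample at a level $x>\sqrt7$ would have to involve a summand that is not small.

We now return to the interval (3). Let $z_p$ solve $\overline\Phi(z_p)=p$.

**Corollary 1.** *Let $Z_1,Z_2,\dots$ be independent and symmetric about $\mu$. For $0<\alpha<1$ and $n>z_{\alpha/4}^2$, put*

$$a_n:=z_{\alpha/4}\sqrt{(n-1)/(n-z_{\alpha/4}^2)}.$$

(a) *If $\alpha\le0.001$, then $P(\mu\in\mathcal I_n(a_n))\ge1-\alpha$ for every such $n$.*

(b) *If $\alpha<4\overline\Phi(\sqrt7)=0.0163\ldots$ and the $Z_i$ are i.i.d. with a finite fourth moment, then the same holds for all sufficiently large $n$.*

(c) *For every $\alpha$, with $L_n$ computed from the r.v.'s $Z_i-\mu$,*

$$P(\mu\in\mathcal I_n(a_n))\ge1-\alpha-2\psi(z_{\alpha/4})EL_n-2C\,EL_n^{3/2}.$$

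The square root in $a_n$ is the usual conversion from self-normalization to Studentization, and equals $1+O(1/n)$. The value $z_{\alpha/4}$ allots probability $\alpha/2$ to each endpoint. It is practically the critical value used in (3), since

$$0\le4\overline\Phi(x)-P\big(\sup\nolimits_t|W(t)|\ge x\big)\le4\overline\Phi(3x)<10^{-14},\qquad x\ge\sqrt7.$$

*Case of the fixed-time and integral functionals*

For the functionals in Examples 1 and 2 of Martsynyuk (2009), the analogues of (4) and (5) fail at every level. When $t_0=1$, this is the familiar lattice effect.

**Proposition 1.** *Let $g(f)=f(t_0)$ with $t_0\in(0,1]$, or let $g(f)=\int_0^1f(t)dt$. For every $x>0$, there is a sequence of samples of independent symmetric r.v.'s with nonrandom $L_n\to0$ along which*

$$L_n^{-1}\Big(P\big(g(\widehat V_n)\ge x\big)-P\big(g(W)\ge x\big)\Big)\to+\infty.$$

## 2. Proofs

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform random signs. We condition on $|Z_1|,\dots,|Z_n|$ and discard zeros, an all-zero sample being trivial. It then suffices to study

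$$S_k:=\sum_{j=1}^kb_j\varepsilon_j,\qquad M:=\max_{0\le k\le n}S_k,\qquad L:=\sum_{j=1}^nb_j^4,$$

for constants $b_j>0$ with $\sum b_j^2=1$. Both theorems start from the following form of Lévy's reflection argument.

**Lemma 1.** *Let $f\ge0$ be nondecreasing, with $f(s)+f(-s)\ge2$ for all $s$. Then $P(M\ge x)\le Ef(S_n-x)$ for $x>0$.*

**Proof of Lemma 1.** Let $\tau$ be the first $k$ with $S_k\ge x$. On $\{\tau=k\}$ we have $f(S_n-x)\ge f(S_n-S_k)$. The r.v. $S_n-S_k$ is independent of this event and symmetric, so that $Ef(S_n-S_k)\ge1$. Now sum over $k\le n$. □

For Theorem 1, we choose $f$ so that its Laplace transform vanishes outside a bounded part of a vertical line. Majorants with compactly supported transforms go back at least to Prawitz (1972), and the density $w_0$ below is that of Bohman (1960). Exponential tilting followed by a reduction to equal weights was used for $S_n$ by Pinelis (2012). We need such a reduction off the real axis as well.

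Put $G(z):=Ee^{zS_n}=\prod_j\cosh(b_jz)$. For $\lambda>0$, define $u=u(\lambda)>0$, $h$ and $\nu$ by

$$\frac1{\cosh^2u}=\sum_j\frac{b_j^2}{\cosh^2(\lambda b_j)},\qquad h:=\frac u\lambda,\qquad \nu:=\frac{\lambda^2}{u^2\cosh^2u}.\tag{6}$$

The function $u(\lambda)$ is continuous and increasing.

**Lemma 2.** *We have $\log G(\lambda)\le\lambda^2u^{-2}\log\cosh u$, and*

$$|G(\lambda+iv/h)|\le G(\lambda)\,e^{-(\nu/2)\sin^2v},\qquad |v|\le\pi.\tag{7}$$

**Proof of Lemma 2.** Fix $s\in(0,1)$ and define $F$ by $F(\cosh^{-2}y)=\cosh^{-2}(sy)$, $y>0$. Then $F'(\cosh^{-2}y)=s\,k(sy)/k(y)$, where $k(y)=\sinh y/\cosh^3y$. The function

$$yk'(y)/k(y)=2y/\sinh(2y)-2y\tanh y$$

is decreasing. Hence $k(sy)/k(y)$ increases in $y$, and $F$ is concave. By Jensen's inequality and (6),

$$(\log G)''(s\lambda)=\sum_jb_j^2\cosh^{-2}(s\lambda b_j)\le\cosh^{-2}(su).$$

Multiplying by $\lambda^2(1-s)$ and integrating over $s\in(0,1)$ gives the first claim.

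Next, the numbers $p_j:=b_j^2\cosh^2u/\cosh^2(\lambda b_j)$ sum to one, and $\sum p_j\cosh^2(\lambda b_j)=\cosh^2u$. Since $\cosh^2\sqrt y$ is convex and increasing, it follows that $\sum p_jb_j^2\le h^2$. The function

$$H(y):=\prod_{k\ge1}\Big(1-\frac y{k^2\pi^2}\Big)_+^2,\qquad y\ge0,$$

is convex and nonincreasing, because its factors are nonnegative, convex and nonincreasing. It equals $y^{-1}\sin^2\sqrt y$ for $y\le\pi^2$ and vanishes afterwards. Therefore, with $t=v/h$,

$$\sum_j\frac{\sin^2(b_jt)}{\cosh^2(\lambda b_j)}\ge\frac{t^2}{\cosh^2u}\sum_jp_jH(b_j^2t^2)\ge\frac{t^2H(v^2)}{\cosh^2u}=\nu\sin^2v.$$

Now (7) follows from $|\cosh(y+is)|^2=\cosh^2y-\sin^2s$ and $1-y\le e^{-y}$. □

**Lemma 3.** *Let $p(y):=e^y(1-y+y^2/3)$. For each $\lambda>0$, there are a constant $c$ and a function $\kappa$, vanishing outside $(-\pi,\pi)$, such that for $x>0$,*

$$P(M\ge x)\le\frac2{\pi c}\int_0^\infty\operatorname{Re}\frac{G(z)e^{-xz}\kappa(ht)}z\,dt,\qquad z=\lambda+it.\tag{8}$$

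*Moreover, $1-u^2/6\le p(-u)\le c\le1$, and*

$$|\kappa(v)|+|\kappa(\pi-v)|\le1+u^2/3\quad(0\le v\le\pi),\qquad|\kappa(v)-1|\le u^2+v^2\quad(v\in\mathbb R).\tag{9}$$

**Proof of Lemma 3.** Let $\gamma=\frac12+\frac i{2\sqrt3}$. Put $q(v)=\pi^{-1}(\cos v+i\gamma u\sin v)$ for $|v|\le\pi/2$, and $q(v)=0$ otherwise. Direct integration gives

$$w(s):=\Big|\int e^{isv}q(v)dv\Big|^2=\Big(1-us+\frac{u^2s^2}3\Big)w_0(s),\qquad w_0(s):=\frac{4\cos^2(\pi s/2)}{\pi^2(1-s^2)^2}.$$

By Plancherel's theorem for $\cos v$ and $\sin v$ on $[-\pi/2,\pi/2]$, the function $w_0$ is the density of a symmetric r.v. $\xi$ with $E\xi^2=1$. Define

$$\kappa(v):=\int e^{-ivs}w(s)ds=2\pi\int q(y+v)\overline{q(y)}\,dy.$$

This vanishes for $|v|\ge\pi$. For $0\le v\le\pi$,

$$|\kappa(v)|\le\pi\int_{-\pi/2}^{\pi/2-v}|q|^2+\pi\int_{v-\pi/2}^{\pi/2}|q|^2.$$

Adding the corresponding bound at $\pi-v$ gives the total $2\pi\int|q|^2=\kappa(0)=1+u^2/3$. Also,

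$$\kappa(v)=E\cos(v\xi)+iuE\,\xi\sin(v\xi)+\tfrac13u^2E\,\xi^2\cos(v\xi),$$

so $|\kappa(v)-1|\le v^2/2+u|v|+u^2/3\le u^2+v^2$. This proves (9).

Now put

$$c:=Ep(-u|\xi|),\qquad f(s):=\frac2c\int_{-\infty}^{s/h}p(uy)w_0(y)dy.$$

The derivative of $p(-\sqrt y)$ is $-(1+\sqrt y)e^{-\sqrt y}/6$, which is negative and increasing. The bounds on $c$ follow from this convexity and Jensen's inequality.

The function $f$ is nonnegative and nondecreasing, and $f(0)=1$. For $y\ge0$, the derivative of $p(y)-p(-y)$ is $\frac23y(y\cosh y-\sinh y)\ge0$. Hence $p(y)\ge p(-y)$, and so $f(s)+f(-s)\ge2$.

Finally,

$$e^{-\lambda s}f(s)=\frac2c\int_{-\infty}^{s/h}e^{-\lambda(s-hy)}w(y)dy$$

is continuous and integrable, with Fourier transform $2\kappa(ht)/(cz)$. By inversion, $f(s)=(\pi c)^{-1}\int_{\mathbb R}e^{zs}\kappa(ht)z^{-1}dt$. Lemma 1 and conjugate symmetry in $t$ yield (8). □

The next two lemmas supply the numerical estimates.

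**Lemma 4.** *Let $\beta(\nu):=\min(1.2,\ 1+1.06/\nu)$. For all $u,\nu>0$,*

$$\int_0^{\pi/2}\frac{e^{-(\nu/2)\sin^2v}}{\sqrt{u^2+\sin^2v}}\,dv\le\beta(\nu)\int_0^\infty\frac{e^{-\nu s^2/2}}{\sqrt{u^2+s^2}}\,ds.$$

**Proof of Lemma 4.** We have $(u^2+s^2)^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-(u^2+s^2)y^2/2}dy$, and $\beta$ is nonincreasing. It therefore suffices to show that, for all $\nu>0$,

$$R(\nu):=\sqrt{2\nu/\pi}\int_0^{\pi/2}e^{-(\nu/2)\sin^2v}dv\le\beta(\nu).$$

Insert into the integral the identity

$$1=\big(1+\tfrac12\sin^2v\big)\cos v+\tfrac12(1-\cos v)^2(2+\cos v).$$

The first term contributes at most $1+1/(2\nu)$ to $R(\nu)$. Since $e^{-\nu s^2/2}\le(3/(e\nu))^{3/2}s^{-3}$, the second contributes at most

$$\frac1\nu\sqrt{\frac2\pi}\Big(\frac3e\Big)^{3/2}\int_0^1\frac{2+y}{2(1+y)^2}dy=\frac1\nu\sqrt{\frac2\pi}\Big(\frac3e\Big)^{3/2}\frac{1+2\log2}4<\frac{0.56}\nu.$$

Thus $R(\nu)\le1+1.06/\nu$, which is less than $1.2$ for $\nu\ge16/3$. If $y:=\nu/4\le4/3$, then

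$$R(\nu)=\sqrt{2\pi y}\,e^{-y}\sum_{k\ge0}\frac{(y^2/4)^k}{(k!)^2}\le\sqrt{2\pi y}\,e^{-y+y^2/4}.$$

The last expression has logarithmic derivative $(1-y)^2/(2y)\ge0$, and is less than $1.2$ at $y=4/3$. □

**Lemma 5.** *Let $\eta=\eta(u):=5u^2/(30+3u^2)$. For all $u>0$,*

$$\log\cosh u\le\frac{u^2}{2(1+\eta)}=\frac{3\eta}{1+0.4\eta-0.6\eta^2}.\tag{10}$$

*If $u^2\le2$, that is, if $\eta\le5/18$, then*

$$\log\cosh u\le3\eta-0.65\eta^2\qquad\text{and}\qquad\frac{1+u^2/3}{p(-u)}\le e^{3\eta}.\tag{11}$$

**Proof of Lemma 5.** Write $y=u^2$, so that $y=6\eta/(1-0.6\eta)$. Lambert's continued fraction for $\tanh$, followed by cross-multiplication, gives

$$\frac{\tanh u}u\le\frac{15+y}{15+6y}\le\frac{900+180y+24y^2}{(30+8y)^2}=\frac d{dy}\,\frac y{1+\eta}.$$

Integrating in $y$ proves (10). The first part of (11) follows from (10), because $3(0.4-0.6\eta)\ge0.7$ and $1+0.4\eta-0.6\eta^2\le16/15$.

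For the second part, put $F(u)=\log\big((1+y/3)/p(-u)\big)$. By the convexity of $1/s$,

$$\frac{F'(u)}u=1-\frac y3\Big(\frac2{3+y}+\frac1{3+3u+y}\Big)\le\Big(1+\frac y{3+u}\Big)^{-1}\le\Big(1+\frac y{10}\Big)^{-2}=\frac{3\eta'(u)}u.$$

The last inequality uses $1/(3+u)\ge0.22\ge1/5+y/100$ for $y\le2$. Since $F(0)=0$, the claim follows. □

**Proof of Theorem 1.** Let $\lambda_0>0$ solve $\lambda_0-1/\lambda_0=x$, and put $\ell:=\lambda_0^2$ and $K:=e^{1-\ell/2}$. The assumption $x\ge x_0$ means that $\ell\ge14$.

We first rewrite the Wiener probability. Laplace inversion along $z=\lambda_0+it$ gives

$$2\overline\Phi(x)=\frac{2K}\pi J_0,\qquad J_0:=\int_0^\infty\operatorname{Re}\zeta_0(t)\,dt,\qquad\zeta_0(t):=\frac{e^{z^2/2-xz}}{Kz}=\frac{e^{-t^2/2+i\theta(t)}}{\sqrt{\ell+t^2}},\tag{12}$$

where $\theta(t)=t/\lambda_0-\arctan(t/\lambda_0)$ lies in $[0,\,t^3/(3\lambda_0^3)]$. Put

$$J(y):=\int_0^\infty\frac{e^{-t^2/2}}{\sqrt{y^2+t^2}}\,dt,\qquad J:=J(\lambda_0)=\int_0^\infty|\zeta_0|\,dt.$$

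Let $Y$ be standard normal. Chebyshev's inequality for oppositely monotone functions shows that

$$\int_0^\infty|\zeta_0(t)|F(t)dt\le J\,EF(|Y|)\quad\text{for nondecreasing }F\ge0.\tag{13}$$

Using (13) with $1-\cos\theta\le t^6/(18\ell^3)$, and Jensen's inequality for $J$, we get

$$J_0\ge J\Big(1-\frac5{6\ell^3}\Big),\qquad J\ge\sqrt{\frac\pi{2(\ell+1)}}.\tag{14}$$

Note that $5/(6\ell^3)<0.00031$.

We next bound the probability for the walk. Take $\lambda=r\lambda_0$, with $u,h,\nu$ as in (6) and $\eta=\eta(u)$, and suppose that $1\le r\le1+\eta$. By Lemma 2 and (10),

$$G(\lambda)e^{-\lambda x}\le\exp\Big(\frac{r^2\ell}{2(1+\eta)}-r(\ell-1)\Big)\le K^r.\tag{15}$$

By Lemma 3,

$$P(M\ge x)\le\frac{2K}\pi\int_0^\infty\operatorname{Re}\zeta(t)\,dt,\qquad\zeta(t):=\frac{G(z)e^{-xz}\kappa(ht)}{cKz},\quad z=\lambda+it.\tag{16}$$

In $\int_0^\infty|\zeta|\,dt$, substitute $v=ht$ and apply (7) and $v\ge\sin v$. Then pair $v$ with $\pi-v$ and use (9) and Lemma 4. This gives

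$$\int_0^\infty|\zeta|\,dt\le\frac{G(\lambda)e^{-\lambda x}}K\cdot\frac{1+u^2/3}c\,\beta(\nu)\,J\Big(\frac\lambda{\cosh u}\Big).$$

The function $yJ(y)$ is increasing, and $r\le1+u^2/6\le\cosh u$. Hence, if $\eta\le5/18$, then by (11),

$$\int_0^\infty|\zeta|\,dt\le\frac{G(\lambda)e^{-\lambda x}}K\cdot\frac{e^{3\eta}\cosh u}r\,\beta(\nu)\,J.\tag{17}$$

There are three cases, according to the size of $u(\lambda_0)$ and the solvability of

$$r=1+\eta(u(r\lambda_0)),\qquad1\le r\le23/18.\tag{18}$$

*Case 1: (18) has no solution.* Since $r<1+\eta$ at $r=1$, continuity gives the same inequality at $r=23/18$. Doob's inequality and (15) yield $P(M\ge x)\le Ke^{-5(\ell-2)/36}$. For $\ell\ge14$,

$$\sqrt{\ell+1}\,e^{-5(\ell-2)/36}\le\sqrt{15}\,e^{-5/3}<0.74<\sqrt{2/\pi}\,\Big(1-\frac5{6\ell^3}\Big).$$

By (12) and (14), $P(M\ge x)\le2\overline\Phi(x)$.

*Case 2: (18) has a solution $r$, and $u(\lambda_0)^2>13/\ell^3$.* We use this $r$. Since $u(\lambda)\ge u(\lambda_0)$, we have $2/\ell^3<\eta\le5/18$. Also $K^{r-1}\le e^{-6\eta}$. Thus (11), (15) and (17) give

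$$\int_0^\infty|\zeta|\,dt\le J\,\frac{\beta(\nu)}D,\qquad D:=(1+\eta)(1+0.65\eta^2).$$

By (12), (14) and (16), it suffices to check that

$$\beta(\nu)/D\le1-5/(6\ell^3).\tag{19}$$

If $\eta\ge0.18$, then $D>1.204$ and $\beta(\nu)\le1.2$, so (19) holds.

Let $\eta\le0.18$. By (10) and (11),

$$\frac{1.06}\nu=\frac{1.06\,u^2\cosh^2u}{\ell(1+\eta)^2}\le\frac{6.36\,\eta\,e^{6\eta}}{14(1+\eta)(1+\eta/4)}\le\frac{6.36}{14}\,\eta\,e^{5\eta}\le\eta(0.455+3.7\eta).$$

The last step follows from the convexity of $e^{5\eta}$ on checking the endpoints $0$ and $0.18$. Consequently,

$$D-\beta(\nu)\ge0.545\eta-3.05\eta^2+0.65\eta^3.$$

This cubic is concave on $[0,0.18]$. It exceeds $1.08/\ell^3$ at $\eta=2/\ell^3$, and it exceeds $0.003>1.08/\ell^3$ at $\eta=0.18$. Hence $D-\beta(\nu)\ge1.08/\ell^3$. As $D<1.21$, (19) follows.

*Case 3: $u(\lambda_0)^2\le13/\ell^3$.* Here the difference between $J$ and $J_0$ matters, so we keep track of the phase of $\zeta$. Take $r=1$. Then $\eta<0.0008$, $u^2\le6.003\eta$ and $\cosh^2u\le1.005$, whence $\beta(\nu)\le e^{0.46\eta}$. By (11), (17) and the first bound in (15),

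$$\int_0^\infty|\zeta|\,dt\le J\exp\Big(-\frac{7\eta}{1+\eta}+6.46\eta\Big)\le Je^{-0.53\eta}\le J(1-0.08u^2).\tag{20}$$

Put $\rho:=\zeta/\zeta_0=c^{-1}\kappa(ht)\,G(z)e^{-z^2/2}$. We have

$$|\zeta|-\operatorname{Re}\zeta\ge\operatorname{Re}\big(\zeta(e^{-i\theta}-1)\big)=|\zeta_0|\operatorname{Re}\big(\rho(1-e^{i\theta})\big)\ge|\zeta_0|\big(1-\cos\theta-\theta|\rho-1|\big).$$

The left side is also nonnegative, while $1-\cos\theta\le\theta$. Therefore

$$|\zeta|-\operatorname{Re}\zeta\ge|\zeta_0|-\operatorname{Re}\zeta_0-|\zeta_0|\,\theta\min(1,|\rho-1|).\tag{21}$$

To estimate $\rho$, write $u_j=\lambda_0b_j$. By (6), $\sum b_j^2\tanh^2u_j=\tanh^2u\le u^2$. Hence $u_j\tanh u_j\le\lambda_0u\le\sqrt{13}/14$, which forces $u_j\le0.55$. Then $\tanh^2u_j\ge0.8u_j^2$, and so $\ell L\le1.25u^2$. With

$$X:=\ell u^2(1+t^2/\ell)^2,$$

this reads $L|z|^4\le1.25X$.

Suppose that $X\le0.8$, so that $|b_jz|\le1$ for all $j$. For complex $s$ with $|s|\le1$, a comparison of power series gives

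$$|\log\cosh s-s^2/2|\le-\log\cos|s|-|s|^2/2\le0.116|s|^4.$$

Thus $|G(z)e^{-z^2/2}-1|\le e^{0.145X}-1\le0.16X$. By Lemma 3,

$$|c^{-1}\kappa(ht)-1|\le\frac{u^2(1+t^2/\ell)+u^2/6}{1-u^2/6}\le0.09X.$$

Together these give $|\rho-1|\le0.27X$.

For $t\le5$ we have $X\le13\cdot14^{-2}(39/14)^2<0.8$. When $X>0.8$ we have $1\le1.25X$. Hence, for all $t\ge0$,

$$\min(1,|\rho-1|)\le X\big(0.27+\mathbb 1_{\{t>5\}}\big).$$

Now

$$E|Y|^3(1+Y^2/14)^2=2\sqrt{2/\pi}\,\big(1+\tfrac8{14}+\tfrac{24}{196}\big)<2.71.$$

The part of this expectation over $\{|Y|>5\}$ is at most

$$(39/350)^2E|Y|^7\mathbb 1_{\{|Y|>5\}}=(39/350)^2\cdot40046\,\varphi(5)<0.001.$$

So (13) yields

$$\int_0^\infty|\zeta_0|\,\theta\min(1,|\rho-1|)\,dt\le\frac{Ju^2}{3\sqrt{14}}(0.27\cdot2.71+0.001)<0.07Ju^2.$$

Integrating (21) and using (20), we conclude that

$$\int_0^\infty\operatorname{Re}\zeta\,dt\le J(1-0.08u^2)-(J-J_0)+0.07Ju^2\le J_0.$$

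In view of (12) and (16), the proof is complete. □

For Theorem 2, we apply Lemma 1 with a noise whose characteristic function vanishes at the nonzero points where that of $S_n$ has modulus one. The random index below is that of the zero-bias coupling of Goldstein and Reinert (1997). Smoothing adapted to the step distribution also appears in Liu, Shao, Shi and Xu (2026).

**Lemma 6.** *Let $U:=b_I(U_1+U_2)$, where $P(I=j)=b_j^2$, the r.v.'s $U_1,U_2$ are uniform on $(-1,1)$, and $I,U_1,U_2,S_n$ are independent. Then, with an absolute constant $C$,*

$$\sup_x\big|2P(S_n+U\ge x)-2\overline\Phi(x)-L\psi(x)\big|\le CL^{3/2}.$$

**Proof of Lemma 6.** All implied constants in this proof are absolute. Put $Q(t):=\sum_j\sin^2(b_jt)$. The characteristic function $\chi$ of $S_n+U$ satisfies

$$\chi(t)=\frac{Q(t)}{t^2}\prod_j\cos(b_jt),\qquad|\chi(t)|\le\frac{Q(t)}{t^2}\,e^{-Q(t)/2}.\tag{22}$$

The signed density $\varphi+L(\varphi''/3-\varphi^{(4)}/12)$ has tail function $\overline\Phi+L\psi/2$ and Fourier transform

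$$\chi_0(t)=e^{-t^2/2}\big(1-Lt^2/3-Lt^4/12\big).$$

By the inversion formula, it suffices to prove that $\int_0^\infty|\chi-\chi_0|\,t^{-1}dt=O(L^{3/2})$.

Let $t\le L^{-1/4}$. Then $b_jt\le1$ and $Lt^4\le1$. Since $\sum b_j^6\le L^{3/2}$, Taylor's formula gives

$$\prod_j\cos(b_jt)=e^{-t^2/2}\Big(1-\frac{Lt^4}{12}+O(L^{3/2}t^6)\Big),\qquad\frac{Q(t)}{t^2}=1-\frac{Lt^2}3+O(L^{3/2}t^4).$$

This range therefore contributes $O(L^{3/2})$. The integral of $|\chi_0|/t$ over $t\ge L^{-1/4}$ is also $O(L^{3/2})$.

Put $T:=L^{-1/2}$. For $|t|\le T$,

$$t^2\ge Q(t)\ge t^2-Lt^4/3\ge2t^2/3.\tag{23}$$

Hence $|\chi(t)|\le e^{-t^2/3}$ there, and the range $L^{-1/4}\le t\le T$ contributes $O(L^{3/2})$.

For $t\ge T$, (22) gives $|\chi(t)|\le2t^{-2}e^{-Q(t)/4}$. The function

$$e^{-Q(t)/4}=\exp\Big(\tfrac18\sum_j\big(\cos(2b_jt)-1\big)\Big)$$

is a compound Poisson characteristic function, and $(1-|t|/T)_+$ has a nonnegative Fourier transform. Hence, for every real $s$, Parseval's identity and (23) give

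$$\int e^{-Q(s+t)/4}(1-|t|/T)_+\,dt\le\int e^{-Q(t)/4}(1-|t|/T)_+\,dt\le\sqrt{6\pi}.$$

So the integral of $e^{-Q/4}$ over any interval of length $T$ is at most $2\sqrt{6\pi}$. It follows that

$$\int_T^\infty|\chi(t)|\,t^{-1}dt\le4\sqrt{6\pi}\sum_{k\ge1}(kT)^{-3}=O(L^{3/2}).$$

□

**Proof of Theorem 2.** (a) The r.v. $U$ is continuous and symmetric, so Lemma 1 applies to $f(s)=2P(s+U\ge0)$. By Lemma 6,

$$P(M\ge x)\le2\overline\Phi(x)+L\psi(x)+CL^{3/2}.\tag{24}$$

Averaging over $|Z_1|,\dots,|Z_n|$ gives (5).

(b) The upper bound follows from (a). For the lower bound, put $\Sigma_n:=\varepsilon_1+\dots+\varepsilon_n$, and let $m\ge1$ have the parity of $n$. With equal weights, $|U|<2/\sqrt n$. The classical reflection principle therefore gives

$$P\Big(M\ge\frac m{\sqrt n}\Big)=2P(\Sigma_n>m)+P(\Sigma_n=m)=2P\Big(S_n+U\ge\frac m{\sqrt n}\Big).\tag{25}$$

Choose integers $k\to\infty$ along which the fractional part of $2k^2/x^2$ tends to zero. This is immediate if $x^2$ is rational, and follows from Weyl's equidistribution theorem otherwise. Put $m=2k$ and $n=2\lfloor2k^2/x^2\rfloor$. Then $0\le m^2-nx^2\to0$, so $0\le m/\sqrt n-x=o(1/n)$. By (25) and Lemma 6,

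$$P(M\ge x)\ge2\overline\Phi(x)+\psi(x)/n+o(1/n).$$

(c) Theorem 1, which was proved conditionally on the $|Z_i|$, covers $x\ge x_0$. On $[x_1,x_0]$, the function $\psi$ is bounded above by a negative constant. Since $L\le\max b_j^2\le\delta$, the claim follows from (24) for small $\delta$.

(d) Arguing as in (c), but from (5), we need only show that $EL_n^{3/2}=o(EL_n)$. The case $Z_1=0$ is trivial, so assume that $EZ_1^2=1$. The event $\{\sum_{i\le n}Z_i^2<n/2\}$ has exponentially small probability. Outside it,

$$1\le nL_n\le\frac4n\sum_{i=1}^nZ_i^4,$$

and the right side is uniformly integrable. Also $L_n\le1$ and $L_n\xrightarrow{P}0$. Hence $\liminf nEL_n\ge1$ and $nEL_n^{3/2}\to0$. □

**Proof of Corollary 1.** Take $\mu=0$, and write $x=z_{\alpha/4}$ and $R=\sup_t|\widehat V_n^t|$. If $0\notin\mathcal I_n(a_n)$, then $\max_k|\sum_{i\le k}Z_i|>a_n\widehat s_n$. In particular $\sum Z_i^2>0$, and

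$$R^2>a_n^2\,\frac{n-(\widehat V_n^1)^2}{n-1}\ge x^2\,\frac{n-R^2}{n-x^2}.$$

This implies $R>x$. By symmetry, $P(0\notin\mathcal I_n(a_n))\le2P(M_n\ge x)$. Part (a) now follows from Theorem 1, since $z_{0.00025}>3.48>x_0$. Parts (b) and (c) follow from parts (d) and (a) of Theorem 2. □

**Proof of Proposition 1.** For each $N\ge1$, we construct weights such that, for $Z_j=b_j\varepsilon_j$,

$$\{g(\widehat V_n)\ge x\}=\{\Sigma_N\ge y_N\},\qquad y_N=x'\sqrt N+o(1),\qquad L=o(N^{-1/2}),\tag{26}$$

where $x'$ is defined by $\overline\Phi(x')=P(g(W)\ge x)$.

For $g(f)=f(t_0)$, take $n=\lceil N/t_0\rceil$ equal weights. Then $\widehat K_n(t_0)=N$, and (26) holds with $y_N=x\sqrt n$ and $x'=x/\sqrt{t_0}$.

For the integral, let $d_0=1$ and $d_{k+1}=d_k+d_k^{-2}$. Cubing the recursion shows first that $d_k^3\ge3k+1$, and then that $d_N^3=3N+O(\log N)$. Take $n=N+1$ and

$$b_j=d_N^{-1/2}/d_{N-j}\quad(1\le j\le N),\qquad b_{N+1}=d_N^{-1/2}.$$

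Then $\sum_{i>j}b_i^2=d_{N-j}/d_N$ for $0\le j\le N$, so

$$\int_0^1\widehat V_n^t\,dt=\sum_jb_j\varepsilon_j\sum_{i>j}b_i^2=d_N^{-3/2}\,\Sigma_N.$$

Moreover, $L=d_N^{-2}(1+\sum_{k<N}d_k^{-4})=O(N^{-2/3})$. Thus (26) holds with $y_N=xd_N^{3/2}$ and $x'=x\sqrt3$.

In either case, for a large integer $m$, let $N$ be the largest integer of the same parity with $y_N\le m$. Since $y_{N+2}-y_N\to0$, we have $m/\sqrt N=x'+o(N^{-1/2})$. By (25), Lemma 6 and the de Moivre–Laplace local limit theorem,

$$P(\Sigma_N\ge y_N)\ge P(\Sigma_N\ge m)=\overline\Phi\Big(\frac m{\sqrt N}\Big)+O\Big(\frac1N\Big)+\frac12P(\Sigma_N=m)=\overline\Phi(x')+\frac{\varphi(x')+o(1)}{\sqrt N}.$$

As $L=o(N^{-1/2})$, the proposition follows. □
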